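\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Res}{\mathsf{Res}}

\title{The Exact Price of Fixed Anchor Schedules and the Modulus-Free\\ Oracle Complexity of Stochastic Fixed-Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
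\noindent
We consider anchored fixed-point iterations when the contraction modulus $\gamma$ is unknown. Shehu recently constructed, for each accuracy $\eps$, a fixed anchor schedule that has optimal order on contractions and solves the rotation by $\varphi$ in $O(\varphi^{-1}\eps^{-1.71})$ steps. He asked whether such a schedule can have the optimal residual $O(1/n)$ on all nonexpansive maps. We give a single schedule that does so, for all accuracies and in all normed spaces, and we determine the whole tradeoff. For weights $\theta_n\le c/(n+2)$ and residual $O(n^{-\beta})$, the infimal slowdown relative to Picard iteration on contractions is exactly $1+s^s/(s-1)^{s-1}$, where $s=c/(c-\beta)$; it is infinite if $c\le\beta$. With a noisy oracle, fixed schedules lose an unbounded factor: a loss $P_j$ at modulus $1-2^{-j}$ is attainable if and only if $\sum_j1/P_j<\infty$. Feedback removes this loss in every $q$-uniformly smooth Banach space, hence in $L_p$ for all $1<p<\infty$. One algorithm, given the noise level $\sigma$ but neither $\gamma$ nor the initial distance $D$, reaches distance $\eps$ after $O\bigl((\sigma/((1-\gamma)\eps))^{q/(q-1)}+(1-\gamma)^{-1}\ln(D/\eps)\bigr)$ evaluations. In $\ell_p$ this is optimal even among algorithms that know $\gamma$.
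\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a real normed space and let $T\colon X\to X$ have a fixed point $x^*$. We call $T$ \emph{nonexpansive} if it is $1$-Lipschitz, and a \emph{$\gamma$-contraction} if it is $\gamma$-Lipschitz with $0<\gamma<1$. Our subject is the anchored iteration
\begin{equation}\label{eq:anchored}
x_{n+1}=\theta_nx_0+(1-\theta_n)\widehat T_{m_n}(x_n),
\end{equation}
where $\widehat T_m(x)$ is the mean of $m$ unbiased evaluations of $Tx$ with noise level $\sigma$. Put $D=\norm{x_0-x^*}$. Without noise, Picard's choice $\theta_n=0$ reaches distance $\eps$ on a $\gamma$-contraction in
\[
\ell_\gamma(\eps)=\frac{\ln(D/\eps)}{\ln(1/\gamma)}
\]
steps, up to rounding, but it makes no progress on a rotation. Suitable weights of order $1/n$ give residual $\norm{x_n-Tx_n}=O(D/n)$ on every nonexpansive map, but they forfeit geometric convergence. Shehu \cite{Shehu} studied what can be achieved when one does not know which kind of map is at hand. We sharpen his results on fixed schedules and on stochastic contractions.

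\subsection{Three questions and their answers}

\paragraph{Q1. What does a fixed anchor schedule cost?}
Shehu's escape theorem \cite[Theorem 3.15]{Shehu} gives, for each $\eps$, a schedule with $\theta_n\le1/(n+2)$ that needs $O(\ln(D/\eps)/(1-\gamma))$ steps on contractions and $O(\varphi^{-1}\eps^{-1/\alpha_0})$ steps on the planar rotation by $\varphi$. Here $1/\alpha_0=1/\log_2(3/2)\approx1.71$. Whether a fixed schedule can be optimal both on contractions and, in residual, on all nonexpansive maps is left open in \cite[Section 7(iii)(d)]{Shehu}.

It can. For example, take
\begin{equation}\label{eq:example}
\theta_n=0\ \text{ if }5^j\le n<2\cdot5^j\text{ for some integer }j\ge0,\qquad\theta_n=\frac2{n+4}\ \text{ otherwise.}
\end{equation}
In any normed space this schedule has residual $O(D/n)$ at every iterate. It reaches distance $\eps$ on every $\gamma$-contraction within $6\lceil\ell_\gamma(\eps)\rceil+1$ steps, and on rotations within $O(D/(\varphi\eps))$ steps.

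Our main result, Theorem~\ref{thm:frontier}, gives the exact tradeoff. Write $\Xi(s)=s^s/(s-1)^{s-1}$ for $s>1$. Among schedules with $\theta_n\le c/(n+2)$ and residual $O(Dn^{-\beta})$, where $0<\beta\le1$, the infimal slowdown relative to Picard iteration is
\begin{equation}\label{eq:Astar}
A^*(\beta,c)=\begin{cases}\infty,&c\le\beta,\\[2pt]
1+\Xi\bigl(\frac c{c-\beta}\bigr),&\beta<c<\infty,\\[2pt]
2,&c=\infty.\end{cases}
\end{equation}
This has three consequences.
\begin{itemize}[leftmargin=1.5em]
\item In the class $c=1$ of \cite{Shehu}, the exponent $1.71$ can be replaced by any number above $1$. The slowdown grows like $e/(1-\beta)$, and the endpoint $\beta=1$ is impossible.
\item Every $c>1$ permits the optimal residual order together with a finite slowdown.
\item No fixed schedule with polynomially decaying residual beats the factor $2$ obtained by running two iterations side by side.
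\end{itemize}

\paragraph{Q2. What does a fixed schedule cost under noise?}
For known $\gamma$, in Hilbert space and under bounded variance, geometric batching reaches distance $\eps$ with
\begin{equation}\label{eq:known}
O\Bigl(\frac{\sigma^2}{(1-\gamma)^2\eps^2}+\frac{\ln(D/\eps)}{1-\gamma}\Bigr)
\end{equation}
evaluations \cite[Theorem 5.5]{Shehu}. Suppose instead that the weights and batch sizes are fixed without knowledge of $\gamma$. Theorem~\ref{thm:summable} shows that the first term can be matched up to factors $P_j$ at the moduli $1-2^{-j}$ exactly when $\sum_j1/P_j<\infty$. Thus even a loss of $\ln(1/(1-\gamma))$ is too little.

\paragraph{Q3. Can feedback replace knowledge of the modulus?}
It is conjectured in \cite[Remark 5.13]{Shehu} that, in infinite-dimensional Hilbert space, no single algorithm attains the known-modulus rate for all $\gamma$. Theorem~\ref{thm:feedback} gives such an algorithm, and it needs no inner product. In every $q$-uniformly smooth space, $1<q\le2$, and with only a $q$-th noise moment, it uses
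\[
O\Bigl(\Bigl(\frac{\sigma}{\delta\eps}\Bigr)^{q/(q-1)}+\frac{\ln(D/\eps)}{\delta}\Bigr)
\]
evaluations on every nonexpansive map that satisfies $\delta\norm{x-x^*}\le\norm{x-Tx}$ for all $x$. It is not told $\delta$ or $D$. This class contains the contractions, with $\delta=1-\gamma$, and the rotations, with $\delta\asymp\varphi$. For $q=2$ we recover \eqref{eq:known} with no extra factor.

\subsection{Techniques}

For Q1 we show that fast convergence on contractions forces long, almost unanchored runs of indices, and we find the least logarithmic density of a set containing such runs. The remaining indices must carry the anchor mass that a small residual requires. For Q2, different moduli need evaluations in disjoint time windows.

For Q3 the task is to find the scale $1/\delta$ without paying the full sampling cost for each candidate. We push the iterate along its current direction with a force $2^j$ times the current residual, and test whether $T$ pushes it back. A strong force is cheap to observe, so the costs of the tests are summable. One successful test produces two nearby points with nearly opposite residuals. In a uniformly smooth space, such a pair guarantees progress for the next anchored run.

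\subsection{Related work}

\textbf{Deterministic iterations.} Anchoring is due to Halpern \cite{Halpern}. The $O(1/n)$ residual is proved in \cite{SabachShtern,Lieder}, and its optimality in \cite{ParkRyu}; we use the increment recursion of \cite{SabachShtern}. For known $\gamma$, optimal weights are given in \cite{ParkRyu,BCL}, and Zurek and Chen \cite{ZurekChen} switch once from Halpern to Picard steps, at a time determined by $\gamma$. Deterministic parameter-free methods such as \cite{TranDinh} choose their weights from the trajectory. The idea of alternating anchored and almost unanchored blocks on a geometric scale is Shehu's. What we add is the analysis on all nonexpansive maps, the optimal proportions and the matching lower bound. The function $\Xi$ is familiar from searching on several rays \cite{BCR}.

\textbf{Stochastic iterations.} In Euclidean space, recursive regularization \cite{ChenLuo,JLZ} makes the residual small without using the modulus. Ji, Lan and Zhu \cite{JLZ} deduce a modulus-free distance bound. In our notation it is $D/(\delta\eps)+\sigma^2(\delta\eps)^{-2}\ln^3(D/(\delta\eps))$, up to doubly logarithmic factors. For strongly convex minimization with bounded stochastic gradients, Carmon and Hinder \cite{CarmonHinder} adapt at a cost polynomial in a double logarithm. They also test a scale by how far the iterates travel, and they search over scales by bisection.

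Outside Hilbert space, \cite{BravoContreras,Diakonikolas} give bounds of order $(1-\gamma)^{-3}\eps^{-2}$ for known $\gamma$. The modulus-free residual bound $\tilde O(D\sigma^2\eps^{-3}+D\eps^{-1})$ of Diakonikolas, Guzm\'an and Mart\'inez-Rubio is described in \cite[Section 7]{Shehu}. These works also cover nonsmooth norms, which our stochastic results do not, and \cite{Diakonikolas} does not need $\sigma$. We borrow two standard devices: restarts with a doubled guess \cite{Nesterov}, and selection among repeated runs \cite{NY,HsuSabato}.

\paragraph{Outline.} Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:det}, \ref{sec:noise} and~\ref{sec:feedback} answer Q1, Q2 and Q3. Section~\ref{sec:discussion} lists limitations.

\section{Setting and conventions}\label{sec:setting}

Write $F=I-T$. For $0<\delta\le1$, let $\cE_\delta$ be the class of nonexpansive maps with a fixed point $x^*$ such that
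\begin{equation}\label{eq:eb}
\delta\norm{x-x^*}\le\norm{Fx}\qquad(x\in X).
\end{equation}
Every $\gamma$-contraction lies in $\cE_{1-\gamma}$. The planar rotation $R_\varphi$, $0<\varphi\le\pi$, has $\norm{Fx}=2\sin(\varphi/2)\norm x$. By convexity, all iterates of the noiseless iteration \eqref{eq:anchored}, and their images under $T$, lie within $D$ of $x^*$. We use this fact without further comment.

In Sections~\ref{sec:noise} and~\ref{sec:feedback}, $X\ne\{0\}$ is a separable Banach space, $1<q\le2$, and $q'=q/(q-1)$. For $x\neq0$ let $\phi_x$ be a functional of norm one with $\phi_x(x)=\norm x$, and let $\phi_0=0$. We assume that, for some $K\ge1$,
\begin{equation}\label{eq:smooth}
\norm{x+y}^q\le\norm x^q+q\norm x^{q-1}\phi_x(y)+K\norm y^q\qquad(x,y\in X).
\end{equation}
Such a $K$ exists exactly when $X$ is $q$-uniformly smooth \cite{Xu}. In that case $\phi_x$ is unique and depends continuously on $x\ne0$. Examples are Hilbert spaces, for every $q\le2$, and $L_p$ and $\ell_p$, for $1<p<\infty$ and $q\le\min\{p,2\}$.

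\begin{definition}[Oracle]
A query at $x$ returns $Tx+\xi$, where, conditionally on the past, $\E\xi=0$ and $\E\norm\xi^q\le\sigma^q$. We take $\sigma>0$. Each query counts as one evaluation.
\end{definition}

\section{Deterministic schedules: the exact tradeoff}\label{sec:det}

In this section the oracle is exact. A \emph{schedule with cap $c\in(0,\infty]$} is a sequence $\theta_n\in[0,1)$ with $(n+2)\theta_n\le c$. For $0<\eps<D$, let $N_\gamma(\eps)$ be the first $n$ with $\norm{x_n}\le\eps$ when $T=\gamma\,\mathrm{id}$ and $\norm{x_0}=D$.

\begin{theorem}[Exact price of a fixed schedule]\label{thm:frontier}
Let $0<\beta\le1$ and $0<c\le\infty$, and define $A^*$ by \eqref{eq:Astar}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $A>A^*(\beta,c)$ there are a schedule with cap $c$ and a constant $C$, both depending only on $A,\beta,c$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
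\item For every $\gamma$-contraction on a normed space and every $\eps\in(0,D)$, we have $\norm{x_n-x^*}\le\eps$ for some $n\le A\lceil\ell_\gamma(\eps)\rceil+1$.
\item For every nonexpansive map on a normed space with a fixed point, $\norm{x_n-Tx_n}\le CDn^{-\beta}$ for all $n\ge1$.
\item For every rotation $R_\varphi$, $\norm{x_n}\le CD(n\varphi)^{-\beta}$ for all $n\ge1$.
\end{enumerate}
\item For every $A<A^*(\beta,c)$ there is $\eps_0=\eps_0(A,\beta,c)>0$ with the following property. Suppose a schedule with cap $c$ satisfies, for some $C$, either {\rm(c)} or
\begin{equation}\label{eq:best}
\min_{k\le n}\norm{x_k-Tx_k}\le CDn^{-\beta}\quad\text{for all }n\ge1\text{ and all linear isometries }T\text{ of }\ell_2,
\end{equation}
where $D=\norm{x_0}$. Then there are arbitrarily large $\ell$ such that $N_\gamma(\eps)>A\ell$ for all pairs $(\gamma,\eps)$ with $\eps\le\eps_0D$ and $\ell_\gamma(\eps)=\ell$.
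\end{enumerate}
\end{theorem}

Part (ii) covers both the limit $\eps\to0$ at fixed $\gamma$ and the limit $\gamma\to1$ at fixed small $\eps$. Since $\eps_0$ does not depend on the schedule, it also applies to schedules designed for a single small accuracy.

\subsection{Picard windows on a geometric scale}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(i)]
Since $A^*(\beta,c)\to2$ as $c\to\infty$, we may assume $\beta<c<\infty$. Put $s=c/(c-\beta)$, $\rho=s/(s-1)$ and $Q=(A-1)(\rho-1)$. As $\Xi(s)=\rho^s/(\rho-1)$, the assumption on $A$ says that $Q>\rho^s$. Define
\[
\theta_n=0\ \text{ if }n\in\bigcup_{j\ge0}[Q^j,\rho Q^j),\qquad\theta_n=\frac c{n+2+c}\ \text{ otherwise.}
\]
The example \eqref{eq:example} is the case $(A,\beta,c)=(6,1,2)$.

\emph{Contractions.} Let $\ell=\lceil\ell_\gamma(\eps)\rceil$, and take the least $j\ge0$ with $(\rho-1)Q^j\ge\ell$. Then $Q^j\le(A-1)\ell$; this follows from minimality if $j\geq1$, and from $A>2$ if $j=0$. The $\ell$ steps starting at index $\lceil Q^j\rceil$ are Picard steps. At the index $\lceil Q^j\rceil+\ell\le A\ell+1$ the error is therefore at most $\gamma^\ell D\le\eps$.

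\emph{Residuals.} Let $\beta'=c(1-\ln\rho/\ln Q)$, so that $\beta'>c(1-1/s)=\beta$. The weights in $[Q^j,Q^{j+1})$ sum to $\beta'\ln Q+O(Q^{-j})$. Also, an interval $[t,2t]$ contains a bounded number of window endpoints. Hence, for $1\le k\le n$ and $t\ge1$,
\begin{equation}\label{eq:massvar}
\prod_{k<i\le n}(1-\theta_i)\le C\Bigl(\frac kn\Bigr)^{\beta'},\qquad\sum_{t<i\le2t}|\theta_i-\theta_{i-1}|\le\frac Ct.
\end{equation}
Put $d_n=\norm{x_{n+1}-x_n}$. The identity
\[
x_{n+1}-x_n=(1-\theta_n)(Tx_n-Tx_{n-1})+(\theta_n-\theta_{n-1})(x_0-Tx_{n-1})
\]
gives $d_n\le(1-\theta_n)d_{n-1}+2D|\theta_n-\theta_{n-1}|$. Unfold this from $k$ to $n$ and group the indices dyadically. By \eqref{eq:massvar},
\[
d_n\le C\Bigl(\frac kn\Bigr)^{\beta'}d_k+CD\sum_{\substack{t=k,2k,4k,\dots\\t<n}}\frac1t\Bigl(\frac tn\Bigr)^{\beta'}\le C\Bigl(d_k+\frac Dk\Bigr)\Bigl(\frac kn\Bigr)^\beta.
\]
The last step uses $1/t\le k^{-1}(k/t)^\beta$ and the geometric sum of the terms $(t/n)^{\beta'-\beta}$. The numbers $d_n$ and $\norm{Fx_n}$ differ by at most $2D\theta_n\le2cD/n$. Therefore
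\begin{equation}\label{eq:twotime}
\norm{Fx_n}\le C\Bigl(\norm{Fx_k}+\frac Dk\Bigr)\Bigl(\frac kn\Bigr)^\beta\qquad(1\le k\le n).
\end{equation}
Taking $k=1$ proves (b).

For (c), take $k=\lceil1/\varphi\rceil\le(1+\pi)/\varphi$. Then $\norm{Fx_k}+D/k\le2\varphi D$, while $\norm{Fx_n}\ge(2\varphi/\pi)\norm{x_n}$. So \eqref{eq:twotime} gives (c) for $n\ge k$. For $n<k$ we have $n\varphi<1$, and $\norm{x_n}\le D$ suffices.
\end{proof}

\subsection{The density of long runs}

\begin{lemma}[Run density]\label{lem:runs}
Let $Z$ be a set of positive integers and let $B>0$. Suppose that, for every sufficiently large integer $h$, the set $Z$ contains $h$ consecutive integers the first of which is at most $Bh$. If $B<1$, then $Z$ contains all large integers. If $s>1$ and $B<\Xi(s)$, then
\[
\limsup_{n\to\infty}\frac1{\ln n}\sum_{k\in Z,\ k<n}\frac1k\ge\frac1s.
\]
\end{lemma}

\begin{proof}
Assume that $Z$ omits infinitely many integers, as otherwise both claims hold. Its maximal runs are then finite and of unbounded length. List, in order, the maximal runs $[a_j,a_j+h_j)$ that are longer than all earlier ones. The first run of length at least $h_j+1$ starts at $a_{j+1}$. So, for large $j$,
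\[
a_j+h_j\le a_{j+1}\le B(h_j+1).
\]
This is impossible when $B<1$. For the second claim, note that $\Xi(s)=\min_{t>0}(1+t)^s/t$. For large $j$ we obtain
\[
\frac{a_{j+1}}{a_j}\le\Xi(s)\frac{h_j}{a_j}\le\Bigl(1+\frac{h_j}{a_j}\Bigr)^s.
\]
The $j$-th listed run thus contributes at least $\ln(1+h_j/a_j)\ge s^{-1}\ln(a_{j+1}/a_j)$ to the sum. These contributions telescope, which proves the claim along $n=a_j$.
\end{proof}

\subsection{The matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(ii)]
Put $r_n=\prod_{k<n}(1-\theta_k)$. For a set $I$ of indices, write $\mu(I)=-\sum_{k\in I}\ln(1-\theta_k)$.

\emph{Step 1: a small residual requires anchor mass.} For linear $T$ we have $Fx_n=S_n(T)x_0$, where $S_n$ is a real polynomial of degree $n+1$ with leading coefficient $-r_n$. For the right shift on $\ell_2$, started at a multiple of a basis vector, this gives $\norm{Fx_k}\ge r_kD\ge r_nD$ whenever $k\le n$. For rotations we use $\max_\varphi|S_n(e^{i\varphi})|\ge r_n$; under (c), $|S_n(e^{i\varphi})|\le C\varphi^{1-\beta}n^{-\beta}$ for $0<\varphi\le\pi$. Either hypothesis therefore yields $r_n=O(n^{-\beta})$, that is,
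\begin{equation}\label{eq:mass}
\mu([0,n))\ge\beta\ln n-O(1).
\end{equation}

\emph{Step 2: constants.} We may assume $A\ge1$. For $0<\eta<1/4$ put
\[
B=\frac{(A-1+2\eta)(1+\eta)}{1-2\eta}.
\]
If $c=\infty$, choose $\eta$ so that $B<1$ and $2\eta<\beta$. If $c<\infty$, first choose $s>1$ with $A-1<\Xi(s)$ and $c(1-1/s)<\beta$. When $c>\beta$, any $s$ slightly below $c/(c-\beta)$ will do; when $c\le\beta$, any large $s$ will do. Then choose $\eta$ so that
\begin{equation}\label{eq:eta}
B<\Xi(s),\qquad c(1-1/s)+2\eta<\beta.
\end{equation}
In both cases set $\eps_0=(1-e^{-\eta^2})^{1/\eta}$.

\emph{Step 3: fast contraction requires almost unanchored runs.} Suppose the conclusion fails. For every large real $\ell$ there is then a $\gamma$ with $\gamma^\ell\le\eps_0$ and an $n\le A\ell$ such that, on $T=\gamma\,\mathrm{id}$,
\[
\gamma^\ell\ge\frac{\norm{x_n}}D=r_n\gamma^n+\sum_{k<n}\gamma^{n-1-k}\,\theta_k\prod_{k<i<n}(1-\theta_i).
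\]
The right side is a convex combination of powers of $\gamma$ with exponents at most $n$, so $n\ge\ell$. Let $I_\ell$ consist of the last $\lfloor(1-\eta)\ell\rfloor$ indices below $n$. As in \cite[Lemma 3.11]{Shehu}, we keep only the terms in this window. Their coefficients telescope, giving
\[
\gamma^\ell\ge\gamma^{(1-\eta)\ell}\bigl(1-e^{-\mu(I_\ell)}\bigr).
\]
Hence $1-e^{-\mu(I_\ell)}\le\eps_0^\eta$, which means $\mu(I_\ell)\le\eta^2$. For large $\ell$, the run $I_\ell$ has length at least $(1-2\eta)\ell$, and it starts between $\eta\ell$ and $(A-1+2\eta)\ell$.

\emph{Step 4: counting.} Let $Z$ be the union of the runs $I_\ell$ over $\ell=(1+\eta)^i$, for all large integers $i$. It satisfies the hypothesis of Lemma~\ref{lem:runs}: given $h$, use the least such $\ell$ with $(1-2\eta)\ell\ge h$. Only runs with $\ell\le n/\eta$ meet $[0,n)$, so
\[
\mu(Z\cap[0,n))\le\frac{\eta^2\ln n}{\ln(1+\eta)}+O(1)\le2\eta\ln n+O(1).
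\]
If $c=\infty$, then $Z$ contains all large integers, and this contradicts \eqref{eq:mass}. If $c<\infty$, then $\mu(\{k\})\le c/k+O(k^{-2})$. By Lemma~\ref{lem:runs}, along a subsequence,
\[
\mu([0,n)\setminus Z)\le\bigl(c(1-1/s)+o(1)\bigr)\ln n.
\]
By \eqref{eq:eta}, the last two displays again contradict \eqref{eq:mass}.
\end{proof}

\begin{remark}[Positive weights]
The schedules in \cite{Shehu} have positive weights that depend on $\eps$. To meet that convention, replace each zero weight in our construction by $\min\{1,c\}(\eps/D)2^{-n-2}$. Then \eqref{eq:massvar}, (b) and (c) still hold, and the error in (a) is at most $3\eps/2$.
\end{remark}

\section{The noise lemma and the stochastic price of fixed schedules}\label{sec:noise}

We use the following $q$-th power form of the estimate behind \cite[Lemma 4.1]{Shehu}.

\begin{lemma}[Noise lemma]\label{lem:noise}
Let $y\in X$, $t\in[0,1]$ and $m$ be determined by the past, and let $\bar\xi$ be the mean noise in the next $m$ evaluations. Conditionally on the past,
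\[
\E\norm{y+t\bar\xi}^q\le\norm y^q+K\sigma^qm^{1-q}.
\]
\end{lemma}

\begin{proof}
Add the $m$ terms $t\xi_i/m$ one at a time and apply \eqref{eq:smooth}. Each linear term has conditional mean zero, and each remainder has mean at most $K\sigma^qm^{-q}$.
\end{proof}

\begin{theorem}[Summability criterion]\label{thm:summable}
Let $q=2$ and let $(P_j)_{j\ge1}$ be positive numbers. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\sum_j1/P_j<\infty$.
\item There are $C,c_0>0$ such that, for every $N$, some deterministic choice of a horizon $H$, weights $\theta_n\in[0,1]$ and batch sizes $m_n\ge1$ with $\sum_{n<H}m_n\le N$ gives
\begin{equation}\label{eq:price}
\E\norm{x_H-x^*}^2\le C\Bigl(e^{-c_0\delta N}D^2+P_j\frac{\sigma^2}{\delta^2N}\Bigr)
\end{equation}
for every $j\ge1$, $\delta=2^{-j}$, every $(1-\delta)$-contraction and every admissible oracle.
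\end{enumerate}
The equivalence holds whether or not the schedule may depend on $D$ and $\sigma$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Put $w_l=S^{-1}\sum_j2^{-|l-j|}/P_j$ for $l\ge1$, where $S<\infty$ is chosen so that $\sum_lw_l=1$. Take $H=\lfloor N/2\rfloor$ and $\theta_n=0$. For $1\le i\le H$ with $2^{l-1}\le i<2^l$, set $m_{H-i}=\lceil Nw_l2^{-l}\rceil$. The total cost is at most $H+N/2\le N$.

Let $\gamma=1-2^{-j}$. Lemma~\ref{lem:noise} gives $\E\norm{x_{n+1}-x^*}^2\le\gamma^2\E\norm{x_n-x^*}^2+K\sigma^2/m_n$. In block $l$ we have $\gamma^{2(i-1)}\le4\exp(-2^{l-j})$. Hence
\[
\E\norm{x_H-x^*}^2\le\gamma^{2H}D^2+\frac{2K\sigma^2}{\delta^2N}\sum_l\frac{4^{l-j}\exp(-2^{l-j})}{w_l}.
\]
Now use $1/w_l\le S2^{|l-j|}P_j$ and $\sum_{k\in\mathbb Z}4^k2^{|k|}\exp(-2^k)<\infty$.

(ii)$\Rightarrow$(i). Take $x_0=0$, a unit vector $e$, the map $Tx=\gamma x+\delta e$ with $\gamma=1-\delta$, and independent noise $\pm e$ with fair signs. Thus $D=\sigma=1$. Fix $J$. For large $N$, the right side of \eqref{eq:price} is at most $2CP_j4^j/N<1/64$ for all $j\le J$.

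Put $\pi_i=\prod_{n=H-1-i}^{H-1}(1-\theta_n)$ for $0\le i<H$, and $\pi_i=0$ for $i\ge H$. This sequence is nonincreasing, and
\[
x_H=\sum_{i<H}\pi_i\gamma^i(\delta e+\bar\xi_{H-1-i}).
\]
Let $h=2^j$, so that $\gamma^h\ge1/4$. The bias of $x_H$ has norm $\delta\sum_{i\ge0}(1-\pi_i)\gamma^i\ge(1-\pi_h)/4$, and it is less than $1/8$. So $\pi_h>1/2$. In particular $h<H$, and $\pi_i\gamma^i\ge1/8$ for $i\le h$.

Let $N_j=\sum_{h/2\le i<h}m_{H-1-i}$. The variance of $x_H$ and the Cauchy--Schwarz inequality give
\[
\frac{2CP_jh^2}N\ge\frac1{64}\sum_{h/2\le i<h}\frac1{m_{H-1-i}}\ge\frac{h^2}{256N_j}.
\]
The windows for different $j$ are disjoint, so $\sum_{j\le J}N_j\le N$. Thus $\sum_{j\le J}1/P_j\le512C$ for every $J$.
\end{proof}

For example, $P_j=j\ln^2(j+1)$ is attainable and $P_j=j\ln(j+1)$ is not.

\section{Feedback: the exact oracle complexity without the modulus}\label{sec:feedback}

\begin{theorem}[Modulus-free upper bound]\label{thm:feedback}
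There are $C,c_0>0$, depending only on $K$ and $q$, and an algorithm with inputs $x_0,N,\sigma,K,q$ that uses at most $N$ evaluations and has the following guarantee. For every $\delta\in(0,1]$ and every $T\in\cE_\delta$, its output satisfies
\begin{equation}\label{eq:main}
\bigl(\E\norm{\hat x-x^*}^2\bigr)^{1/2}\le C\Bigl(e^{-c_0\delta N}D+\frac{\sigma}{\delta N^{1/q'}}\Bigr).
\end{equation}
Given also $\vartheta\in(0,1/2)$, a variant with $O(N\ln(1/\vartheta))$ evaluations has error at most the right side of \eqref{eq:main} with probability at least $1-\vartheta$.
\end{theorem}

We first record the lower bounds and then construct the algorithm.

\subsection{Lower bounds}

The next proposition uses the standard two-point and hidden-coordinate arguments (cf.\ \cite{NY}). We include it because the logarithmic term is proved in \cite{Shehu} only for a restricted class of iterations.

\begin{proposition}\label{prop:lower}
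Let $\delta=1-\gamma$ and $\eps\le D/4$. Suppose a randomized algorithm with $N$ evaluations has $\E\norm{\hat x-x^*}\le\eps$ for all admissible oracles and all $\gamma$-contractions with $\norm{x_0-x^*}\le D$. Then $N\ge\frac12(\sigma/(8\delta\eps))^{q'}$. If $X=\ell_p$, then also $N\ge\ell_\gamma(\eps)$.
\end{proposition}

\begin{proof}
Take $x_0=0$, a vector $u$ of norm $4\eps$, and $\omega=\min\{1,(8\delta\eps/\sigma)^{q'}\}$. Compare the exact oracle for $x\mapsto\gamma x$ with the oracle that returns $\gamma x+\delta u/\omega$ with probability $\omega$ and $\gamma x$ otherwise. The second oracle is unbiased for a $\gamma$-contraction with fixed point $u$. It is exact if $\omega=1$. Otherwise its $q$-th noise moment is at most $2(4\delta\eps)^q\omega^{1-q}\le\sigma^q$. The two runs coincide with probability at least $1-N\omega$. Hence $2\eps\ge4\eps(1-N\omega)$, which gives the first bound.

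For the second bound use exact oracles. Fix $M>N$ and $t>0$, and put $b=D(1-\gamma^p)^{1/p}$. We choose distinct coordinates $i_1,\dots,i_M$ successively. Let $T_0=0$ and
\[
T_kx=be_{i_1}+\gamma\sum_{1\le l<k}\bigl(x(i_l)-t\bigr)_+e_{i_{l+1}}\qquad(k\ge1).
\]
Run the algorithm on $T_k$, and regard its output as query $N+1$. The coordinates of a vector in $\ell_p$ tend to zero. We can therefore choose $i_{k+1}$ so that, with probability at least $1-t$, all $N+1$ queries have this coordinate at most $t$.

Use the same random seed in all runs. With probability at least $1-Mt$, all $M$ of these events hold. In that case, by induction on $l$, query $l$ is the same for $T_{l-1},\dots,T_M$; its coordinates $i_l,\dots,i_M$ are thus at most $t$, and so $T_l,\dots,T_M$ answer it identically. In particular, the output on $T_M$ has coordinates $i_{N+1},\dots,i_M$ at most $t$.

The map $T_M$ is a $\gamma$-contraction. Its fixed point has norm at most $D$, and its coordinate $i_l$ tends to $b\gamma^{l-1}$ as $t\to0$. Letting $t\to0$ and then $M\to\infty$ gives $\eps\ge\gamma^ND$.
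\end{proof}

\begin{corollary}[Exact complexity]
Let $X=\ell_p$ with $1<p<\infty$, and let $1<q\le\min\{p,2\}$, $\gamma\ge1/2$ and $\eps\le D/4$. The oracle complexity of reaching expected distance $\eps$ on $\gamma$-contractions is
\[
\Theta\Bigl(\Bigl(\frac{\sigma}{(1-\gamma)\eps}\Bigr)^{q'}+\frac{\ln(D/\eps)}{1-\gamma}\Bigr),
\]
with constants depending only on $p$ and $q$. One algorithm attains it for all $\gamma$, $D$ and $\eps$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:feedback} and Proposition~\ref{prop:lower}. To dispense with the input $N$, run the algorithm from $x_0$ with budgets $1,2,4,\dots$ and report the latest output. After $N$ evaluations, a run with budget at least $N/4$ has finished.
\end{proof}

The algorithm does not announce when it has reached a given accuracy. There is thus no conflict with the impossibility of modulus-free certificates \cite[Theorem 5.19]{Shehu}.

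\subsection{Resolvents by constant anchoring}

For $\lambda>0$, let $J_\lambda w$ be the fixed point of the contraction $y\mapsto(w+\lambda Ty)/(1+\lambda)$. Put $F_\lambda w=(w-J_\lambda w)/\lambda=F(J_\lambda w)$. The triangle inequality shows that $F$ is accretive:
\begin{equation}\label{eq:accretive}
\norm{y-a+t(Fy-Fa)}\ge\norm{y-a}\qquad(t\ge0).
\end{equation}
So $J_\lambda$ is nonexpansive. Since $a=J_\lambda(a+\lambda Fa)$, we have $\norm{w-J_\lambda w}\le\norm{w-a}+\norm{w-a-\lambda Fa}$ for every $a$. This gives the first two of the following standard facts; for the second, apply it with parameter $\Lambda$ and $a=J_\lambda w$. The third follows from \eqref{eq:eb} at $J_\lambda w$.
\begin{align}
\norm{F_\lambda w}&\le\norm{Fa}+2\norm{w-a}/\lambda&&(a\in X),\label{eq:Y1}\\
\norm{F_\Lambda w}&\le\norm{F_\lambda w}&&(\Lambda\ge\lambda),\label{eq:Y2}\\
\norm{w-x^*}&\le(\lambda+1/\delta)\norm{F_\lambda w}&&(T\in\cE_\delta).\label{eq:Y3}
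\end{align}

For $1\le\lambda\le n$ and $0<b\le1$, define $\Res(w,\lambda,n,b)$ as follows. Run \eqref{eq:anchored} with start and anchor $w$ and constant weight $1/(1+\lambda)$. Take $\lceil\lambda/b\rceil$ steps with batch size $m=\lceil(K/b)^{q'}n/\lambda\rceil$, and return the last iterate. The cost is at most $4K^{q'}b^{-q'-1}n$.

\begin{lemma}[Resolvent estimate]\label{lem:res}
There is a random $Z\ge0$, with conditional mean at most $b\sigma n^{-1/q'}$, such that $\hat y=\Res(w,\lambda,n,b)$ satisfies
\[
\norm{\hat y-J_\lambda w}\le b\norm{w-J_\lambda w}+\lambda Z,\qquad\norm{\hat y-x^*}\le\norm{w-x^*}+\lambda Z.
\]
\end{lemma}

\begin{proof}
The noiseless run satisfies both inequalities with $Z=0$, because $(1+1/\lambda)^{-\lceil\lambda/b\rceil}\le b$. Let $\lambda Z$ be the final distance between the noisy and noiseless runs. By Lemma~\ref{lem:noise}, the $q$-th moment $v_t$ of their distance after $t$ steps satisfies
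\[
v_{t+1}\le\frac\lambda{1+\lambda}\bigl(v_t+K\sigma^qm^{1-q}\bigr),\qquad v_0=0.
\]
So $v_t\le\lambda K\sigma^qm^{1-q}$, and $\E Z\le K\sigma(\lambda m)^{-1/q'}\le b\sigma n^{-1/q'}$.
\end{proof}

The next lemma lets one functional express accretivity between $y$ and all points near $x$.

\begin{lemma}[A common direction]\label{lem:direction}
There is $\alpha=\alpha(K,q)\in(0,1)$ such that, if $y\ne x$ and $\norm{a-x}\le\alpha\norm{y-x}$, then
\[
\phi_{y-x}(Fa)\le\phi_{y-x}(Fy)+\tfrac1{100}\norm{Fy-Fa}.
\]
\end{lemma}

\begin{proof}
Define $t\in(0,1)$ by $4Kt^{q-1}=1/200$, and put $\alpha=t/400$. We may assume $Fy\ne Fa$. Let $e$ and $v$ be the unit vectors in the directions $Fy-Fa$ and $y-x$. Put $h=(x-a)/\norm{y-x}+te$. Then $\norm h\le2t$, and \eqref{eq:accretive} gives $\norm{v+h}\ge1-\alpha$. By \eqref{eq:smooth},
\[
1-q\alpha\le\norm{v+h}^q\le1+q\alpha+qt\phi_v(e)+4Kt^q.
\]
Hence $\phi_v(e)\ge-2\alpha/t-4Kt^{q-1}=-1/100$.
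\end{proof}

\subsection{Finding the scale}

By \eqref{eq:Y3}, it suffices to find a pair $(x,\lambda)$ with $\norm{F_\lambda x}$ small and $\lambda=O(1/\delta)$. Set
\[
M=10/\alpha,\qquad b=\frac1{20\cdot2^{15}M},\qquad b_j=\frac b{(j+1)^2}.
\]
\emph{Stage $k\ge1$} uses $n=2^k$ and $\nu=\sigma n^{-1/q'}$. It takes a pair $(x,\lambda)$ with $1\le\lambda\le n$ and performs three steps.
\begin{enumerate}[leftmargin=2em]
\item \emph{Measure.} Put $\hat g=(x-\Res(x,\lambda,n,b))/\lambda$ and $\eta=\norm{\hat g}+\nu$.
\item \emph{Test.} Start with $\tau=1$. For $j=k-1,\dots,0$, compute
\[
\hat z=\Res(x-2^j\tau\hat g,\ \tau,\ 2^{k-j},\ b_j).
\]
Test $j$ \emph{passes} if $\norm{\hat z-x}\le2^j\tau\eta/100$. Otherwise it \emph{fails}, and $\tau$ is doubled.
\item \emph{Move.} With the final value of $\tau$, put $\Lambda=M(\lambda+\tau)$ and return
\[
x'=\Res(x,\Lambda,2Mn,b),\qquad\lambda'=\max\{1,2^{-15}(\lambda+\tau)\}.
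\]
\end{enumerate}
At test $j$ we have $\tau\le2^{k-1-j}$, and at the end $\tau\le n$. So all calls are admissible and $1\le\lambda'\le n$. The stage costs $O(n)$ evaluations, since $\sum_j(j+1)^{2q'+2}2^{-j}<\infty$.

\begin{lemma}[One stage]\label{lem:stage}
Let $T\in\cE_\delta$. Put $R=\norm{x-x^*}$ and $\psi=\norm{F_\lambda x}$, and define $R',\psi'$ in the same way from $(x',\lambda')$. Conditionally on the history before the stage,
\[
\E R'\le R+n\nu,\qquad\E\psi'\le\frac{\psi+\nu}4+\frac Rn,\qquad\E\lambda'\le1+\frac12\Bigl(\lambda+\frac1\delta\Bigr).
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:res}, because $b\Lambda\le2Mbn\le n$. Write $g=F_\lambda x$ and $u=\psi+\nu$. The same lemma gives
\begin{equation}\label{eq:measure}
\norm{\hat g-g}\le b\psi+Z,\qquad\E Z\le b\nu.
\end{equation}

\emph{Step 1: accurate tests.} Let $\tau_j$ be the value of $\tau$ used in test $j$, and put
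\[
w_j=x-2^j\tau_j\hat g,\qquad z_j=J_{\tau_j}w_j,\qquad s_j=2^j\tau_j\eta,\qquad d_j=\norm{z_j-x}.
\]
These quantities are determined before the test. Since $\sigma2^{-(k-j)/q'}\le2^j\nu$, Lemma~\ref{lem:res} bounds the conditional mean of $\norm{\hat z-z_j}$ by $b_j(s_j+d_j)$. Call the test \emph{accurate} if $\norm{\hat z-z_j}\le(s_j+d_j)/400$. Given its past, it is inaccurate with probability at most $400b_j$. For an accurate test, the triangle inequality gives
\begin{equation}\label{eq:test}
\text{pass}\ \Longrightarrow\ d_j\le s_j/50,\qquad\text{fail}\ \Longrightarrow\ d_j>s_j/200.
\end{equation}

\emph{Step 2: the scale stays bounded.} By \eqref{eq:eb},
\[
d_j\le R+\frac{\norm{Fz_j}}\delta\le R+\frac{s_j+d_j}{\tau_j\delta}.
\]
Suppose an accurate test fails and $\tau_j\delta\ge800$. Then \eqref{eq:test} gives $800R\ge799d_j-s_j>s_j\ge\tau_j\eta$. So every accurate failure has
\[
\tau_j\le\tau^*:=800(1/\delta+R/\eta).
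\]
If $I$ is the number of inaccurate tests, the final value therefore satisfies $\tau\le2\tau^*2^I$. Conditionally on the measurement, $\E2^I\le\prod_j(1+400b_j)\le e^{800b}\le2$.

By \eqref{eq:measure}, $\psi\le2\norm{\hat g}+2Z$, so $\E(\psi/\eta)\le2+2\E Z/\nu\le3$. Together with $R\le(\lambda+1/\delta)\psi$, this yields
\[
\E\tau\le3200\bigl(1/\delta+3(\lambda+1/\delta)\bigr)\le12800(\lambda+1/\delta).
\]
The third bound follows, as $12801\cdot2^{-15}<1/2$.

\emph{Step 3: the residual decreases.} Let $y=J_\Lambda x$ and $G=\norm{Fy}$. By \eqref{eq:Y2}, we always have $G\le\psi$. Consider the event that all tests are accurate and $\norm{\hat g-g}\le u/100$. Its complement has probability at most $900b\le1/20$. We claim that on this event
\begin{equation}\label{eq:claim}
G\le\max\{u/10,\ R/n\}.
\end{equation}
If no test passes, then $\tau=n$, and \eqref{eq:Y1} with $a=x^*$ gives $G\le2R/\Lambda\le R/n$.

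Otherwise let $j$ be the last test that passes. The $j$ later tests fail, so $\tau=2^j\tau_j$ and $s_j=\tau\eta\le2\tau u$. By \eqref{eq:test}, $d_j\le\tau u/25$. The resolvent equation for $z_j$ reads $\hat g+2^{-j}Fz_j=(x-z_j)/\tau$. Therefore
\begin{equation}\label{eq:opposite}
\norm{g+2^{-j}Fz_j}\le u/20,\qquad2^{-j}\norm{Fz_j}\le2u.
\end{equation}
Suppose $G>u/10$. Then $\alpha\norm{y-x}=\alpha\Lambda G>(\lambda+\tau)u$. The point $J_\lambda x$ is within $\lambda u$ of $x$, and $z_j$ is within $\tau u$ of $x$. So Lemma~\ref{lem:direction} applies to both. With $\phi=\phi_{y-x}$ we have $\phi(Fy)=-G$, and hence
\[
\phi(g)\le-G+\frac{2u}{100},\qquad\phi(Fz_j)\le-G+\frac{G+\norm{Fz_j}}{100}\le\frac{\norm{Fz_j}}{100}.
\]
By \eqref{eq:opposite}, $-u/20\le\phi(g+2^{-j}Fz_j)\le-G+4u/100$. Thus $G\le9u/100$, a contradiction. This proves \eqref{eq:claim}, and so $\E G\le u/10+R/n+u/20$.

Finally, \eqref{eq:Y1} gives $\psi'\le G+2\norm{x'-y}/\lambda'$. Conditionally on the measurement and the tests, Lemma~\ref{lem:res} bounds the mean of the last term by $2b\Lambda u/\lambda'\le2^{16}Mbu=u/10$. Adding these estimates gives the second bound.
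\end{proof}

\subsection{Forgetting the initial distance}

The stages reduce the initial distance only at a polynomial rate. We therefore precede them by a restart procedure.

An \emph{epoch with parameter $m$} from $y$ consists of $4m$ steps of \eqref{eq:anchored} with start and anchor $y$, weight $1/(m+1)$ and batch size one. A noiseless epoch never increases the distance $R=\norm{y-x^*}$. It ends within $2^{-4}\norm{y-J_my}\le R/8$ of $J_my$, and $\norm{J_my-x^*}\le2R/(m\delta)$ by \eqref{eq:eb} and \eqref{eq:Y1}. So it divides the distance by at least $4$ whenever $m\ge m^*:=16/\delta$.

A \emph{trial $(v,m)$} goes from $y$ to $y'$ by $v$ epochs with parameter $m$, and then to $y''$ by one epoch with parameter $vm$. It costs $8vm$ evaluations. It \emph{succeeds} if $\norm{y''-y'}\le2^{-v}\norm{y''-y}$.

Given $n$, the \emph{warm start} begins at $x_0$ with $v=16$ and $m=\lceil n/v^2\rceil$. Each trial starts where the previous one ended. After a failure, double $m$. After a success, double $v$ and reset $m=\lceil n/v^2\rceil$. Stop before the first trial that would take the total cost above $4n$.

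\begin{lemma}[Warm start]\label{lem:warm}
For $T\in\cE_\delta$, the final point $y_0$ of the warm start satisfies
\[
\E\norm{y_0-x^*}\le2^{8-\delta n/1024}D+4\kappa,\qquad\kappa=(4Kn)^{1/q}\sigma.
\]
\end{lemma}

\begin{proof}
Compare a noisy epoch with a noiseless one that has the same parameter but possibly a different start. Condition on the past. By convexity and Lemma~\ref{lem:noise}, the $q$-th moments of their distances obey $V_{t+1}\le\theta V_0+(1-\theta)V_t+K\sigma^q$, where $\theta$ is the anchor weight. So $V_t\le V_0+tK\sigma^q$.

We sum this inequality over consecutive epochs, whose parameters are determined by the past. It shows that, from the beginning or from any stopping time between trials, the rest of the procedure increases the expected distance to $x^*$ by at most $\kappa$. This already proves the lemma when $\delta n<8192$.

Next, for each half of each trial, consider the distance between its endpoint and the endpoint of its noiseless version from the same start. Let $\Omega$ be the largest of these distances. Summing their $q$-th moments gives $\E\Omega\le\kappa$.

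Assume $\delta n\ge8192$, and let $v^*\ge16$ be the largest power of two not exceeding $\delta n/512$. Call a trial \emph{decisive} if it fails with $m\ge m^*$ or succeeds with $v=v^*$. Up to and including the first decisive trial, we have $v\le v^*$ and $m\le n/v^2+2m^*$. For fixed $v$ the values of $m$ double, so these trials cost at most
\[
\sum_{v=16,32,\dots,v^*}16v\Bigl(\frac n{v^2}+2m^*\Bigr)\le2n+64v^*m^*\le4n.
\]
Thus a decisive trial is always completed. Each of these trials costs at least $8n/v^*$, so there are at most $v^*/2$ of them. Let $R,R',R''$ be the distances from $y,y',y''$ to $x^*$ in the first decisive trial. A trial increases the distance by at most $2\Omega$, so $R\le D+v^*\Omega$.

Suppose this trial fails with $m\ge m^*$. Then $R'$ and $R''$ are at most $\rho:=4^{-v}R+2\Omega$. Failure gives $2\rho>2^{-v}(R-\rho)$, so $2^{-v}R\le3\rho$. Hence $\rho\le3\cdot2^{-v}\rho+2\Omega$, and $R''\le\rho\le3\Omega$.

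Suppose instead that it succeeds with $v=v^*$. Since $vm\ge n/v^*\ge m^*$, we have $R''\le R'/4+\Omega$. Success gives $R'\le R''+2^{-v}(R+R'')$. Together these yield $R''\le2^{-v}R+2\Omega\le2^{-v^*}D+3\Omega$.

In both cases $R''\le2^{-\delta n/1024}D+3\Omega$. Take expectations, and add $\kappa$ for the remaining trials.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feedback}}

\begin{proof}
For $n=2^L$, a \emph{run} consists of the warm start with parameter $n$, followed by stages $1,\dots,L$ from the pair $(y_0,1)$. It costs at most $C_1n$ evaluations, where $C_1=C_1(K,q)$. Let $R_k,\psi_k,\lambda_k$ be the quantities of Lemma~\ref{lem:stage} after stage $k$, and put $\Delta=\E R_0+\sigma n^{1/q}$.

The first bound of that lemma gives $\E R_k\le\E R_0+\sigma\sum_{i=1}^k2^{i/q}\le4\Delta$. In stage $k$ we have $\nu\le2^{-k}\Delta$, so the second bound gives
\[
\E\psi_k\le\tfrac14\E\psi_{k-1}+5\cdot2^{-k}\Delta.
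\]
Since $\psi_0\le2R_0$, induction yields $\E\psi_k\le10\cdot2^{-k}\Delta$. The third bound and $\lambda_0=1$ yield $\E\lambda_k\le3/\delta$. By \eqref{eq:Y3} and the Cauchy--Schwarz inequality, $(\E\sqrt{R_L})^2\le40\Delta/(\delta n)$. We also have $(\E\sqrt{R_L})^2\le\E R_L\le4\Delta$. Lemma~\ref{lem:warm} now gives
\[
\bigl(\E\sqrt{R_L}\bigr)^2\le\frac{40\Delta}{\max\{1,\delta n\}}\le B_n:=C_2\Bigl(2^{-\delta n/1024}D+\frac\sigma{\delta n^{1/q'}}\Bigr),
\]
with $C_2=C_2(K,q)$. Thus $\Prob(R_L>tB_n)\le t^{-1/2}$ for all $t>0$. This holds conditionally on everything that precedes the run.

Make several runs from $x_0$. For each output, take the smallest closed ball centred there that contains more than half of the outputs. Select an output whose ball has the least radius. If more than half of the outputs lie within $r$ of $x^*$, then the selected ball has radius at most $2r$ and contains one of them. The selected point is then within $3r$ of $x^*$.

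With nine runs we get $\Prob(\norm{\hat x-x^*}>3tB_n)\le\binom95t^{-5/2}$. Integrating this tail gives $\E\norm{\hat x-x^*}^2=O(B_n^2)$. Taking the largest $n=2^L$ with $9C_1n\le N$ proves \eqref{eq:main}. If there is no such $n$, then $\delta N<9C_1$, and it suffices to return $x_0$.

For the last assertion use $\lceil8\ln(1/\vartheta)\rceil$ runs. Each has error above $16B_n$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the probability that at least half of them do so is at most $\vartheta$. Otherwise the selected point has error at most $48B_n$.
\end{proof}

\begin{remark}
For $q=2$, the high-probability cost is $O\bigl(\ln(1/\vartheta)\,[\sigma^2(\delta\eps)^{-2}+\delta^{-1}\ln(D/\eps)]\bigr)$. The bounded-variance bound of \cite[Theorem 5.8]{Shehu} uses $\gamma$ and has an additional factor $\ln(D/\eps)$ in its noise term.
\end{remark}

\section{Discussion and future research}\label{sec:discussion}

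\textbf{(i) The boundary of the tradeoff.} Theorem~\ref{thm:frontier} identifies the infimum $A^*$ but does not say when it is attained. It also leaves the constant in the residual bound unspecified. The joint tradeoff between that constant and $A$ is a finer question.

\textbf{(ii) Inputs and constants.} The algorithm of Theorem~\ref{thm:feedback} needs an upper bound on the noise level and the smoothness parameters of the space. Its constants are very large, and we claim no optimality in $K$. It establishes a complexity bound and is not proposed as a practical method.

\textbf{(iii) Larger classes.} Since $\norm{Fx}\le2\norm{x-x^*}$, Theorem~\ref{thm:feedback} with $q=2$ gives residual complexity $O(\eps^{-2})$ on each error-bounded instance with a unique fixed point. This answers \cite[Section 7(iii)(e)]{Shehu} for such instances. Our tests use uniqueness, because a force along a set of fixed points meets no resistance. They also use smoothness of the norm. Larger fixed-point sets and the maximum norm are not covered.

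\end{document}
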